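# Every Probabilistic Independence Model is the Marginal of a Pair of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (DAG) cannot express every probabilistic independence model, however many latent variables it has. We prove that two DAGs can. For every set of independence statements there are two DAGs on the same observed and latent variables, with at most two parents per vertex, such that a distribution satisfies the statements if and only if it is the marginal of a distribution that is Markov to both graphs. All variables take finitely many values, no domain sizes are prescribed, and zero probabilities are allowed. More generally, a non-empty class of distributions arises from two DAGs in this way if and only if it is closed under finite (possibly empty) independent products, is closed under splitting values by private noise, and is a recursively enumerable union of semialgebraic sets defined over the integers. In particular, two graphs can determine any distribution with algebraic probabilities up to independent repetition and private noise.

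## 1 Introduction

A DAG describes a probability distribution through the independence statements that can be read from it by d-separation [15]. Many probabilistic independence models have no exact description of this kind. A natural remedy is to add latent variables and to ask only that the description be exact on the original ones. De Waal [21] showed that this succeeds for some models and fails for others, even among those that satisfy Pearl's necessary conditions. The models for which it succeeds are those of ancestral graphs without undirected edges [16]. They satisfy the composition axiom, as do the models of much more general mixed graphs [18]. None of these graphs can therefore describe even three pairwise independent fair bits with sum zero. Studený [19] discusses the incompleteness of graphical descriptions at length.

We show that a second graph removes the obstruction entirely. Given two DAGs on the same observed and latent variables, consider the observed marginals of the finite distributions that are Markov to both. We prove that any set of independence statements can be expressed exactly in this way, by one pair of graphs that serves all finite domain sizes. In fact we determine all classes of distributions that can be expressed: two evident closure conditions and one evident computability condition are necessary, and together they are sufficient. The statement has the same form as Higman's characterisation of the finitely generated subgroups of finitely presented groups [7].

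The closest earlier result is due to Li [12], who proved that it is undecidable whether two DAGs imply a given independence statement. The general implication problem had been proved undecidable by Li [10] and by Kühne and Yashfe [9]. Those reductions work with specially constructed uniform distributions on finite algebraic structures. A representation theorem must accommodate *every* distribution that satisfies the given statements, including those with no symmetry at all. Our main new step is to make two graphs force finite-field arithmetic on variables whose distribution is arbitrary.

The result concerns expressive power. Our graphs are large, the joint distributions that we construct contain deterministic relations, and the statements implied by a pair are defined probabilistically. By [12], no computable separation criterion can replace that definition.

Section 2 fixes notation. Section 3 defines the marginals of a pair of DAGs and derives the necessary conditions. Section 4 proves that they are sufficient and gives consequences, and Section 5 concludes.

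## 2 Preliminaries

### 2.1 Probabilistic independence models

All random variables have finite domains, which may differ from one distribution to another. For a distribution $P$ on $V=\{V_1,\dots,V_n\}$, let $\mathcal I_P$ be the set of triplets $(X,Y|Z)$ of disjoint subsets of $V$ with $X\perp Y\mid Z$. A set of triplets is a *probabilistic independence model* if it equals $\mathcal I_P$ for some $P$. If $\mathcal I$ is a set of triplets on $\overline V\supseteq V$, its *marginal* $\mathcal I^V$ consists of the triplets that involve only variables of $V$ [21].

We write $H$ for entropy and $I$ for mutual information. The *functional dependence* $Y\preceq X$ means that $Y$ is almost surely a function of $X$. If $X$ is empty, it means that $Y$ is constant. A *relabelling* renames the values of each variable bijectively, ignoring values of probability zero.

### 2.2 Graphical independence models

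Let $\mathcal I_G$ be the set of d-separation statements of a DAG $G$. A distribution $P$ is *Markov* to $G$ if $\mathcal I_G\subseteq\mathcal I_P$. Equivalently, $P$ is a product of conditional distributions of the vertices given their parents. The statements that hold in all such distributions are exactly those of $\mathcal I_G$ [4]. Following [21], $G$ is a *latent perfect map* of $\mathcal I$ if $\mathcal I_G^V=\mathcal I$.

### 2.3 Products and refinements

**Definition 2.1** *The* product *$P\otimes Q$ of two distributions on $V$ is the law of the pairs $V_i=(V_i',V_i'')$, where $V'\sim P$ and $V''\sim Q$ are independent. In the empty product all variables are constant.*

*A* refinement *of $P$ is the law of a vector $(V_1',\dots,V_n')$ generated from $V\sim P$ in such a way that the $V_i'$ are independent given $V$, the conditional law of $V_i'$ depends only on $V_i$, and $V_i\preceq V_i'$.*

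A refinement thus splits values by private noise. Relabellings are refinements.

**Lemma 2.2** *We have $\mathcal I_{P\otimes Q}=\mathcal I_P\cap\mathcal I_Q$, and every refinement of $P$ has independence model $\mathcal I_P$.*

**Proof.** Conditional mutual information is non-negative and additive over products. A refinement increases the entropy of each set $S\subseteq V$ by $\sum_{V_i\in S}H(V_i'|V_i)$, and these terms cancel in $I(X;Y|Z)$. □

## 3 Marginals of a pair of DAGs

**Definition 3.1** *Let $G_1,G_2$ be DAGs on a finite set $\overline V\supseteq V$.*

1. *$\mathcal M_V(G_1,G_2)$ is the class of marginals on $V$ of the distributions that are Markov to both graphs.*
2. *$\mathcal I_{G_1,G_2}$ is the set of triplets on $\overline V$ that hold in every distribution that is Markov to both graphs.*
3. *$(G_1,G_2)$ is a* latent perfect pair *for $\mathcal I$ if $\mathcal I_{G_1,G_2}^V=\mathcal I$.*

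For $G_1=G_2$ the last notion is that of a latent perfect map.

Both the second graph and the latent variables are needed. Let $P$ be the law of three pairwise independent fair bits with sum zero. Its model has no latent perfect map, since a vertex that is d-separated from each of two vertices is d-separated from their union. Suppose that it had a perfect pair without latent variables. Then $P$ is Markov to both graphs, so in each graph the last vertex of a topological order has both other vertices as parents. Choose two variables that include these last vertices, make them equal fair bits, and make the third constant. This distribution is Markov to both graphs but is not pairwise independent, a contradiction.

**Definition 3.2** *A class $\mathcal C$ of distributions on $V$ is* enumerable *if some algorithm lists pairs $(d,\Phi)$ with the following properties. Each $d$ is a vector of domain sizes. Each $\Phi$ is a finite system of inequalities $p\ge0$ or $p>0$, where the $p$ are integer polynomials in the probabilities of a distribution with these domain sizes. The class $\mathcal C$ consists of the relabellings of the distributions that solve at least one listed system.*

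*The class is* admissible *if it is enumerable and closed under refinements and finite products, including the empty product.*

**Lemma 3.3** *The following classes are admissible:*

1. *the marginals on $V$ of all distributions that satisfy a given set of triplets on $\overline V\supseteq V$, and in particular $\mathcal M_V(G_1,G_2)$;*
2. *the class $\langle\mathcal S\rangle$ of refinements of finite products of members of an enumerable class $\mathcal S$.*

**Proof.** In the first case closure follows by applying Lemma 2.2 on $\overline V$. In the second, refinements compose, and a product of refinements is a refinement of the product.

For enumerability, run through all choices of domain sizes and, in the second case, all finite sequences of listed systems. For each choice, membership is an existential statement over the reals with integer coefficients. Tarski's quantifier elimination [20] effectively turns it into a finite union of systems of inequalities. □

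## 4 Existence of a latent perfect pair

Our main result is the converse.

**Theorem 4.1** *A class $\mathcal C$ of finite distributions on $V$ equals $\mathcal M_V(G_1,G_2)$ for some pair of DAGs if and only if it is admissible. The graphs can be chosen with at most two parents per vertex.*

The proof has three parts. We first show that two graphs can impose arbitrary functional dependences. We then reduce membership of $\mathcal C$ to one equation between the probabilities of two events, which concern independent copies of a random vector. Finally we impose this equation with two graphs. The first makes the intended copies independent. The second says that the law of a randomly selected copy, together with the result of a randomly selected test, does not depend on the selection.

The difficulty is that independence statements cannot directly require a selection to take place, since a mechanism may ignore its selector. Lemmas 4.8 and 4.9 exclude this possibility.

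### 4.1 Functional dependences

**Definition 4.2** *A* system *consists of a finite set of variables containing $V$, two DAGs $\Gamma_1,\Gamma_2$ on this set, and finitely many functional dependences. A* solution *is a distribution that is Markov to both DAGs and satisfies the dependences.*

The idea of imposing functional dependences through two networks is due to Li [12]. We need the following exact form.

**Lemma 4.3** *For every system there are DAGs $G_1,G_2$, with at most two parents per vertex, such that $\mathcal M_V(G_1,G_2)$ consists of the refinements of the marginals on $V$ of the solutions.*

**Proof.** We may assume that each dependence has the form $y\preceq X$ with a single variable $y\notin X$. We may also assume that all parent sets and all such sets $X$ have at most two elements. Indeed, we can add a variable $y$ that represents a pair $(y',y'')$, by giving it these parents in both graphs and imposing $y\preceq(y',y'')$, $y'\preceq y$ and $y''\preceq y$. Repeating this replaces any list by one equivalent variable.

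Replace each variable $y$ by a cluster of copies: $y^{(1)}$, $y^{(2)}$, and one copy $y^\varphi$ for each dependence $\varphi$ with left-hand side $y$.

- In $G_1$, put $\Gamma_1$ on the copies $y^{(1)}$. In each cluster add a directed path from $y^{(1)}$ through all the $y^\varphi$ to $y^{(2)}$.
- In $G_2$, put $\Gamma_2$ on the copies $y^{(2)}$ and add the arcs $y^{(2)}\to y^{(1)}$. If $\varphi$ is $y\preceq X$, give $y^\varphi$ the parent set $X^{(2)}$.

The observed variables are the $V_i^{(1)}$. From a solution we obtain a distribution that is Markov to both graphs by making all copies of each variable equal. With Lemma 3.3 this gives one inclusion.

Conversely, take a distribution that is Markov to both graphs. Let $Y$ be the cluster of $y$ and let $R$ consist of all other clusters. For every copy $z\in Y$, data processing gives
$$I(R;Y)=I(R;y^{(1)})\ge I(R;z)\ge I(R;y^{(2)})\ge I(R;y^{(1)}).$$
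The last inequality uses $G_2$, and the other relations use $G_1$. Hence $I(R;Y|z)=0$.

Let $\hat y$ be the conditional law of $R$ given $Y$, regarded as a random variable. It is a function of each single copy in $Y$, and $Y\perp R\mid\hat y$. By the chain rule, the clusters are independent given all the hatted variables, and the conditional law of $Y$ depends only on $\hat y$. Any choice of one copy from each cluster is therefore a refinement of the hatted variables. By Lemma 2.2 the latter are Markov to $\Gamma_1$ and $\Gamma_2$.

Let $\varphi$ be $y\preceq X$. The graph $G_2$ gives $y^\varphi\perp y^{(2)}\mid X^{(2)}$. As $\hat y$ is a function of each of these two copies, $H(\hat y|X^{(2)})=0$. Since $\hat y\perp X^{(2)}\mid\hat X$, it follows that $\hat y\preceq\hat X$. The hatted variables thus form a solution, and the observed distribution refines its marginal. □

### 4.2 Reduction to one equation

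**Definition 4.4** *A* pattern equation *consists of integers $m\ge n$ and $N\ge1$ and two Boolean combinations $E,E'$ of equalities between entries of $N$ vectors of length $m+1$. A* solution on a finite set $D$ *is a law of $U=(U_0,\dots,U_m)\in D^{m+1}$ such that*

1. *$U_0$ is uniform on $D$ and independent of $(U_1,\dots,U_m)$;*
2. *$\Pr(E)=\Pr(E')$ for $N$ independent copies of $U$.*

*Its* observed part *is the law of $(U_1,\dots,U_n)$.*

We use Fagin's theorem [3]: an isomorphism-closed class of finite relational structures that is in NP is the class of reducts of the finite models of a first-order sentence with additional relation symbols. Related encodings of real arithmetic by probability tables appear in [6].

**Lemma 4.5** *For every enumerable class $\mathcal C$ there is a pattern equation with two properties. The observed part of every solution on a set with at least two elements belongs to $\mathcal C$. Every member of $\mathcal C$ is, up to relabelling, the observed part of a solution on every sufficiently large finite set.*

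**Proof.** *Step 1: certificates.* A certificate is a finite set $D$ with relations $\mathrm{One}\subseteq D$, $\mathrm{Add},\mathrm{Mul}\subseteq D^3$ and $\mathrm{Tab}\subseteq D^{n+1}$. A distribution $P$ on $D^n$ satisfies it if some $\nu:D\to[0,\infty)$ obeys
$$\begin{aligned}
\mathrm{One}(x)\,(\nu(x)-1)&=0, & \mathrm{Add}(x,y,z)\,(\nu(x)+\nu(y)-\nu(z))&=0,\\
\mathrm{Tab}(\bar x,y)\,(P(\bar x)-\nu(y))&=0, & \mathrm{Mul}(x,y,z)\,(\nu(x)\nu(y)-\nu(z))&=0
\end{aligned}\tag{1}$$
for all arguments, where relations are read as indicator functions.

In the list for $\mathcal C$, replace each $p>0$ by the alternatives $jp-1\ge0$, $j\ge1$. Write each $p\ge0$ as $p_+=p_-+\sigma$, where $p_\pm$ have non-negative integer coefficients and $\sigma\ge0$ is a new unknown. Add the equation that the listed probabilities sum to one. Now take one element of $D$ for each domain value, each unknown and each intermediate sum or product.

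This gives a computable list of certificates, which are satisfied by exactly the members of $\mathcal C$, up to relabelling. Padding a certificate with elements that occur in no relation does not affect this.

*Step 2: finitely many identities.* Consider the structures that are isomorphic to a padded certificate which the listing algorithm produces within $|D|$ steps, where $D$ is the padded set. This class is in NP. Let $\psi$ be the sentence supplied by Fagin's theorem, written with $\neg$, $\wedge$ and $\exists$.

A *table* is a function $D^a\to[0,\infty)$, $a\ge0$. Introduce a table for each relation symbol and a table $[\theta]$ for each subformula $\theta$ of $\psi$, and impose $f(1-f)=0$ on each of them. Equate the table of an atomic formula with the corresponding relation or with the indicator of equality. Impose $[\neg\theta]=1-[\theta]$ and $[\theta\wedge\theta']=[\theta][\theta']$. For $\eta=\exists y\,\theta$, take a further table $\rho_\eta$ and impose
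$$[\theta](\bar x,y)\,(1-[\eta](\bar x))=0,\qquad [\eta](\bar x)=\sum_y\rho_\eta(\bar x,y)\,[\theta](\bar x,y).$$
Finally impose $[\psi]=1$ and (1).

By induction on subformulas, the tables $[\theta]$ are the correct truth values. So these identities imply $P\in\mathcal C$. Conversely, for $P\in\mathcal C$ they can be satisfied on every large $D$, with all tables other than $\nu$ taking values in $\{0,1\}$ and with $\nu=0$ on the padding. For large $D$ every table then has average at most one.

*Step 3: one equation.* Let $P$ be the law of $(U_1,\dots,U_n)$. For each table $f$ of arity $a$, reserve further entries $Z_1,\dots,Z_a,Y,Y'$ of $U$, and read the table as
$$f(\bar x)=|D|^a\Pr(\bar Z=\bar x,\ Y=Y').$$
When $|D|\ge2$, any collection of tables with averages at most one can be realised in this way together with any $P$.

Call a function of $\bar x$ a *pattern function* if it is an integer linear combination of probabilities of Boolean combinations of equalities among $\bar x$ and the entries of independent copies of $U$. Pattern functions are closed under sums. They are closed under products, by using disjoint sets of copies. They are closed under averaging over an argument, by substituting the entry $U_0$ of a fresh copy. They include the indicator of equality, $P(\bar x)$, $|D|^{-a}f(\bar x)$ and $1/|D|$.

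After multiplication by a power of $1/|D|$, each identity therefore says that a pattern function vanishes everywhere. Square these functions, average over their arguments and add. The identities become one equation
$$\sum_{j=1}^K\Pr(E_j)=\sum_{j=1}^K\Pr(E_j'),$$
where events may be repeated or empty.

Take $K$ pairs of fresh copies. Let $S_j$ be the event that the entries $U_0$ agree in the $j$th pair and in no other pair. The $S_j$ are disjoint and have the same positive probability. So $E=\bigcup_j(S_j\cap E_j)$ and $E'=\bigcup_j(S_j\cap E_j')$ are as required. □

### 4.3 Forcing field arithmetic

We start with addition. It is known that Fano configurations force abelian groups of exponent two [13, 1]. The next lemma obtains such a group from just two lists of independent variables.

**Lemma 4.6** *Let $\Pi$ be a vector space over $\mathbb F_2$ with basis $e_1,\dots,e_r$, where $r\ge4$ is even, and put $b_i=\sum_{j\ne i}e_j$. Let $k_u$, $u\in\Pi$, be random variables with $k_0$ constant and $k_{u+v}\preceq(k_u,k_v)$. Suppose that the $k_{e_i}$ are mutually independent, and that so are the $k_{b_i}$.*

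*Then, after relabelling, all $k_u$ take values in a finite abelian group $A$ with $2A=0$, and $k_{u+v}=k_u+k_v$. Linearly independent vectors index independent variables that are uniform on $A$.*

**Proof.** For a subspace $L$ put $h(L)=H(k_u:u\in L)$. Any spanning set of $L$ gives the same entropy, and
$$h(L+L')+h(L\cap L')\le h(L)+h(L').$$
For $i\ne j$, replacing $e_i$ by $b_j$ leaves a basis. By independence of the $k_{e_i}$ this gives $H(k_{e_i})\le H(k_{b_j})$. As $r$ is even, $e_i=\sum_{j\ne i}b_j$, and the reverse inequality follows in the same way. All these entropies therefore have one value $\eta$.

Completing $L$ to $\Pi$ with vectors $e_i$ shows that $h(L)\ge\eta\dim L$. Call $L$ tight if equality holds. By the displayed inequality, sums and intersections of tight subspaces are tight. Let $e=\sum_ie_i$. Then $\langle e\rangle=\langle e_1,b_1\rangle\cap\langle e_2,b_2\rangle$ is tight. For every non-empty proper set $S$ of indices, so is
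$$\Big\langle\sum_{i\in S}e_i\Big\rangle=\langle e_i:i\in S\rangle\cap\langle e,\ e_i:i\notin S\rangle .$$
Thus all subspaces are tight, and linearly independent vectors index independent variables.

For distinct non-zero $u,v$, the variables $k_u,k_v,k_{u+v}$ are pairwise independent and any two determine the third. The three values in any possible outcome therefore have equal marginal probabilities. As every pair of values of $k_u,k_v$ occurs, all $k_u$ with $u\ne0$ are uniform on sets of one size.

Fix a possible outcome and call the value of each $k_u$ there $0$. The event $k_{u+v}=0$ defines a bijection $\iota_{uv}$ from the values of $k_u$ to those of $k_v$. If $u,v,w$ are linearly independent, the event $k_{u+v}=k_{v+w}=0$ is independent of $k_u$ and implies $k_{u+w}=0$. Hence $\iota_{uw}=\iota_{vw}\iota_{uv}$. The same identity follows for $w=u+v$ by factoring each map through a vector outside $\langle u,v\rangle$. We can thus identify all value sets with one set $A$, in such a way that $k_{u+v}=0$ if and only if $k_u=k_v$.

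Write $k_{u+v}=f_{uv}(k_u,k_v)$. For linearly independent $u,v,w$, the event $k_{v+w}=0$ is independent of $(k_u,k_v)$. On this event $k_v=k_w$ and $k_{u+v}=k_{u+w}$. Hence $f_{uv}=f_{uw}$ and $f_{vu}=f_{wu}$. Such exchanges connect all ordered pairs of distinct non-zero vectors, so all $f_{uv}$ equal one operation $f$.

This operation is commutative. It is associative, as we see by computing $k_{u+v+w}$ in two ways. Our identification gives $f(\alpha,\alpha)=0$ and $f(\alpha,0)=\alpha$. □

We now build a system from a pattern equation $(m,N,E,E')$. Take the following indeterminates:

- the entries $U^j_i$, $0\le i\le m$, of $N+1$ *blocks* $U^0,\dots,U^N$;
- the *coins* $s_1,\dots,s_N,t,g,x_1,x_2,x_3,x_4$, of which the last four are called *spare*;
- an indeterminate $d^*$ for each *test* $d$, where a test is a sum of two distinct block entries or one of $s_1,\dots,s_N,g$.

Suppose that these take values in a field of characteristic two and satisfy
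$$d^2d^*+d=0\quad\text{for every test }d.\tag{2}$$
Then $dd^*$ is the indicator of $d\ne0$. Every Boolean function is a polynomial over $\mathbb F_2$. Hence there are polynomials $o_0,\dots,o_{m+1}$ over $\mathbb F_2$, without spare coins, that have the following values in every such field. With $J$ the number of non-zero $s_j$,
$$(o_0,\dots,o_m)=(U^J_0+t,\ U^J_1,\dots,U^J_m).\tag{3}$$
Further, $o_{m+1}$ is the indicator of $E$ if $g=0$, and of $E'$ if $g\ne0$, evaluated on the $N$ blocks other than $U^J$ in their natural order.

Let $\Pi$ be the space of polynomials over $\mathbb F_2$ of degree less than $\Delta$ in each indeterminate. Here $\Delta\ge4$ is even and so large that all $o_i$ lie in $\Pi$. The dimension of $\Pi$ is a power of $\Delta$, so we can choose bases $(e_i)$ and $(b_i)$ as in Lemma 4.6.

The system has variables $w_p,k_p,c_p$ for each $p\in\Pi$, and $\tilde w_x$ for each coin $x$. The subscripts $0$ and $1$ denote the constant polynomials. One may think of $w_p$ as the value of $p$, of $k_p$ as a key, and of $c_p$ as their sum. The functional dependences are as follows.

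- **F1.** $w_0$ and $w_1$ are constant, $w_{p+q}\preceq(w_p,w_q)$, and $w_{pq}\preceq(w_p,w_q)$ whenever $pq\in\Pi$.
- **F2.** $w_{x_1}\preceq w_{x_1^2}$.
- **F3.** For each test $d$, we have $w_{d^*}\preceq w_d$, and $w_{(d^2d^*+d)x_1}$ is constant.
- **F4.** $k_0$ and $c_0$ are constant, $k_{p+q}\preceq(k_p,k_q)$ and $c_{p+q}\preceq(c_p,c_q)$. Each of $w_p,k_p,c_p$ is a function of the other two.
- **F5.** For each coin $x$, each of $w_x,k_1,\tilde w_x$ is a function of the other two.

We also include variables for the tuples
$$B^j=(w_{U^j_i})_i,\qquad B=(B^0,\dots,B^N),\qquad X=(w_x)_{x\text{ a coin}},\qquad O=(w_{o_i})_i,$$
with dependences that make each tuple equivalent to its components. The two graphs are these.

- In $\Gamma_1$ the roots are the $B^j$, the $w_x$ for coins $x$, and the $k_{e_i}$. Every other variable has all roots as parents.
- In $\Gamma_2$ the roots are the $c_{b_i}$, the $\tilde w_x$ and $O$. The parents of $X$ are the $c_{b_i}$ and the $\tilde w_x$. The parents of $B$ are $X$ and $O$. Every remaining variable has $B$, $X$ and the $c_{b_i}$ as parents.

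The observed variables are $V_i=w_{U^0_i}$ for $1\le i\le n$.

Write $W$, $k$, $c$ and $\tilde X$ for the families $(w_p)$, $(k_p)$, $(c_p)$ and $(\tilde w_x)$. By F1 and F3, $W$ is equivalent to $(B,X)$. More precisely, $w_p$ is a function of $B$, the non-spare coins, and those spare coins that occur in $p$.

**Lemma 4.7** *The observed part of any solution of the pattern equation on a finite field $F$ of characteristic two is the marginal on $V$ of a solution of the system.*

**Proof.** Let the blocks be independent copies of the given solution. Let the coins and the $k_{e_i}$ be further independent variables, uniform on $F$. Put $d^*=1/d$ if $d\ne0$, and $d^*=0$ otherwise. Let $w_p$ be the value of $p$, extend $k$ linearly, and put $c_p=k_p+w_p$ and $\tilde w_x=w_x+k_1$. All dependences hold, F2 because squaring is injective on $F$. The distribution is Markov to $\Gamma_1$.

Given the coins, the vector (3) has the law of $U$, since $U_0$ is uniform and independent of the other entries. The bit $o_{m+1}$ is computed from the other blocks, and equals one with probability $\Pr(E)=\Pr(E')$. Hence $O\perp X$.

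The family $c$ is a uniformly random $\mathbb F_2$-linear map $\Pi\to F$, independent of $W$. So $c$, $X$ and $O$ are mutually independent. Since $\tilde w_x=w_x+c_1+1$, the roots of $\Gamma_2$ are mutually independent and $B\perp(c,\tilde X)\mid(X,O)$. Every other variable is a function of its parents in $\Gamma_2$. □

The next two lemmas concern an arbitrary solution of the system. The first gives its variables a common addition, and the second a common multiplication.

**Lemma 4.8** *In every solution $O\perp X$. Moreover, there are a finite abelian group $A$ with $2A=0$ and $A$-valued relabellings $a_p$ of the $w_p$ such that*

1. *$a_{p+q}=a_p+a_q$;*
2. *all $a_p$ vanish at some possible value $\omega_0$ of $W$;*
3. *$a_x$ is uniform on $A$ for every coin $x$.*

**Proof.** As $w_1$ is constant, $k_1$ and $c_1$ are equivalent. By $\Gamma_2$ we have $\tilde X\perp(c,O)$, and by F5 we have $X\preceq(\tilde X,k_1)$. The conditional law of $X$ given $(c,O)$ thus depends only on $k_1$. But $X\perp k_1$ by $\Gamma_1$, so $X\perp(c,O)$.

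The graph $\Gamma_2$ also gives $c\perp O$ and $c\perp B\mid(X,O)$. Therefore $c\perp W$. By $\Gamma_1$ we have $k\perp W$ as well.

For each possible value $\omega$ of $W$, F4 now gives bijections $\varphi_p^\omega$ from the values of $k_p$ onto those of $c_p$, with $c_p=\varphi_p^\omega(k_p)$ when $W=\omega$. Fix $\omega_0$, and relabel the $c_p$ so that every $\varphi_p^{\omega_0}$ is the identity. Then $c$ and $k$ have the same law. Both independence hypotheses of Lemma 4.6 therefore hold for $k$. So $k$ and $c$ take values in a group $A$ and are additive in $p$.

The map $\varphi_1^\omega$ does not depend on $\omega$, so it is the identity. For $p\notin\{0,1\}$ the pair $(k_p,k_1)$ is uniform on $A^2$ given $W$, and additivity of $c$ yields
$$\varphi^\omega_{p+1}(\alpha+\beta)=\varphi^\omega_p(\alpha)+\beta\qquad(\alpha,\beta\in A).$$
Taking $\beta=\alpha$ shows that $\varphi_p^\omega$ is a translation. Thus $a_p=c_p+k_p$ is a function of $W$ for every $p$. It is additive in $p$ and vanishes at $\omega_0$. Applying F4 on the event $k_p=0$, which is independent of $W$, shows that $a_p$ and $w_p$ determine each other.

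Finally, F5 and $\tilde w_x\perp k_1$ give $H(a_x)\ge H(k_1|\tilde w_x)=\log|A|$. So $a_x$ is uniform. □

Without F2 there would be spurious solutions in which each polynomial is replaced by its differential at a point. This is the linearisation used for algebraic matroids in characteristic zero [8]. In characteristic two the differential of $x^2$ vanishes, although $x^2$ determines $x$. The next proof shows that F2 excludes every other spurious solution too.

**Lemma 4.9** *The group $A$ carries a multiplication that makes it a product $F_1\times\dots\times F_\ell$ of finite fields of characteristic two, with $\ell\ge0$. For the polynomials $p\in\Pi$ without spare coins there are relabellings $v_p=a_p+\text{constant}$ such that $v_p$ is the value of $p$ when each indeterminate $z$ has the value $v_z$. These values satisfy (2).*

**Proof.** By $\Gamma_1$ and Lemma 4.8, we may change $a_x$ arbitrarily for a spare coin $x$, keeping $B$ and the other coins fixed, without leaving the support of $W$. If $p$ omits $x$, this does not change $a_p$. In Steps 1–4 the letters $x,y,z$ denote distinct spare coins.

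*Step 1: operators.* Let $p$ omit $x$ and $y$, and vary only $a_x=\alpha$ and $a_y=\beta$. Then $a_{px}=f(\alpha)$ and $a_{py}=f'(\beta)$ for some functions $f,f'$. By F1 their sum $a_{p(x+y)}$ depends only on $\alpha+\beta$. Hence
$$f(\alpha+\beta)+f(\alpha)=f'(\beta)+f'(0).$$
Call the right-hand side $T_p\beta$. Taking $\alpha=0$ gives $T_p\beta=f(\beta)+f(0)$, and so $T_p:A\to A$ is additive. We have shown that
$$\text{adding }\beta\text{ to }a_x\text{ adds }T_p\beta\text{ to }a_{px}.\tag{4}$$
The operator $T_p$ is the same for every spare coin that $p$ omits. It is random, but it is a function of $a_p$, because $a_{px}\preceq(a_p,a_x)$.

*Step 2: sums and products.* If $p$ and $q$ both omit $x$ and $y$, then
$$T_1=\mathrm{id},\qquad T_{p+q}=T_p+T_q,\qquad T_{pq}=T_pT_q\ \text{ if }pq\in\Pi.\tag{5}$$
The first two identities follow from (4). For the third, add $\beta$ to $a_x$ and $T_q\beta$ to $a_y$. This changes neither $a_p$ nor $a_{qx+y}$. By F1 it does not change $a_{p(qx+y)}=a_{pqx}+a_{py}$. So $T_{pq}\beta+T_pT_q\beta=0$.

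*Step 3: a ring.* Let $L_p$ be the value of $T_p$ at $\omega_0$, which is its value whenever $a_p=0$. Define operators $M_x(\alpha)$ by $T_x=L_x+M_x(a_x)$.

Let $p$ omit three spare coins, including $x$. Set $a_x=a_p$. Then $a_{p+x}=0$, so $T_p+T_x=L_{p+x}=L_p+L_x$. Thus $T_p=L_p+M_x(a_p)$. Taking $p=y$ shows that all $M_x$ equal one map $M$, and so
$$T_p=L_p+M(a_p).\tag{6}$$

The variable $a_{xy}$ is a function of $(a_x,a_y)$ that vanishes at $(0,0)$. Move from $(0,0)$ to $(\alpha,\beta)$ one coordinate at a time, in both orders. By (4),
$$a_{xy}=L_y\alpha+L_x\beta+M(\alpha)\beta=L_y\alpha+L_x\beta+M(\beta)\alpha.\tag{7}$$
Hence $\alpha\beta:=M(\alpha)\beta$ is a commutative product that is additive in each argument.

For $p$ as in (6), we have $T_pT_x=T_{px}=T_xT_p$ for every value of $a_x$. So $T_p$ commutes with every $M(\alpha)$. Taking $p=y$ and varying $a_y$, we find that the $M(\alpha)$ commute with each other. That is, $\alpha(\beta\gamma)=\beta(\alpha\gamma)$. Together with commutativity this gives associativity.

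*Step 4: no nilpotents.* Take $x=x_1$ and set $a_x=a_y=a_z=\alpha$. Then $a_{x+y}=a_{x+z}=0$, as at $\omega_0$. By F1,
$$0=a_{(x+y)(x+z)}=a_{x^2}+a_{xy}+a_{xz}+a_{yz}.$$
Substitute (7). Each of $L_x\alpha,L_y\alpha,L_z\alpha$ occurs twice and $\alpha^2$ occurs three times. Hence $a_{x^2}=\alpha^2$. By F2 squaring is injective, so $A$ has no non-zero nilpotent element. By the Wedderburn–Artin theorem, a finite commutative ring with this property, not assumed to have an identity, is a product of fields. In particular it has an identity $1_A$.

*Step 5: values.* Let $p$ contain no spare coin and put $v_p=T_p1_A$. Since $T_p$ commutes with all multiplications, it is multiplication by $v_p$. By (6), $v_p=a_p+L_p1_A$. By (5), the map $p\mapsto v_p$ preserves sums, products within $\Pi$, and the identity. So $v_p$ is the value of $p$ at the values of its indeterminates.

Finally, let $p=d^2d^*+d$. Then $a_{px_1}$ is constant by F3, so $T_p=0$ and $v_p=0$. □

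**Proof (of Theorem 4.1).** Necessity is Lemma 3.3. Let $\mathcal C$ be admissible. Take its pattern equation from Lemma 4.5, build the system above, and apply Lemma 4.3. There are arbitrarily large finite fields of characteristic two, so Lemmas 4.5 and 4.7 give $\mathcal C\subseteq\mathcal M_V(G_1,G_2)$.

For the other inclusion it suffices to show that the marginal on $V$ of any solution of the system lies in $\mathcal C$. Relabel as in Lemma 4.9. The blocks $B^0,\dots,B^N$ are now independent random elements of $A^{m+1}$. The coins are uniform on $A$, and independent of each other and of the blocks.

Write $B^j[\lambda]$ for the component of $B^j$ in $F_\lambda^{m+1}$. Equation (2) holds in each $F_\lambda$, so each component of $O$ has its intended value. Since $O\perp X$, the law of $O$ is the same for all values of the coins. We may choose these values separately in each field.

Take $t=0$. By (3), the law of
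$$(B^{j_1}[1],\dots,B^{j_\ell}[\ell])$$
is the same for all $(j_1,\dots,j_\ell)\in\{0,\dots,N\}^\ell$. Constant sequences show that all blocks have one law $Q$. Taking $j_\lambda=1$ and all other indices zero shows that, under $Q$, component $\lambda$ is independent of the remaining components. Thus $Q=Q_1\otimes\dots\otimes Q_\ell$.

Varying $t$ shows that each $Q_\lambda$ is invariant under translations of entry $0$. That entry is therefore uniform on $F_\lambda$ and independent of the others. Finally, take all $s_j=0$ and compare $g=0$ with $g=1_A$. This gives $\Pr(E)=\Pr(E')$ for $N$ independent samples from $Q_\lambda$.

Each $Q_\lambda$ thus solves the pattern equation on $F_\lambda$, and its observed part $P_\lambda$ lies in $\mathcal C$. The marginal on $V$ is a relabelling of $P_1\otimes\dots\otimes P_\ell$, which lies in $\mathcal C$. □

### 4.4 Consequences

We return first to independence models.

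**Theorem 4.10** *For every set $\Sigma$ of triplets on $V$ there are DAGs $G_1,G_2$ such that $\mathcal M_V(G_1,G_2)$ is the class of all finite distributions that satisfy $\Sigma$. A set of triplets has a latent perfect pair if and only if it is a probabilistic independence model.*

**Proof.** The first assertion follows from Theorem 4.1 and Lemma 3.3, with $\overline V=V$ in the lemma. If $\Sigma=\mathcal I_P$, then $P$ belongs to the class, so the statements common to all its members are exactly those of $\Sigma$.

Conversely, let a pair be given. For each triplet outside $\mathcal I_{G_1,G_2}$, choose a distribution that is Markov to both graphs and violates it. As in [5], take the product of these finitely many distributions. By Lemma 2.2 its model is $\mathcal I_{G_1,G_2}$, and its marginal on $V$ has model $\mathcal I_{G_1,G_2}^V$. □

Although the graphs carry no numbers, they can prescribe numerical probabilities. The second part of the next theorem bears on the question of rational representations raised by Matúš [14].

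**Theorem 4.11** *Let $P$ be a finite distribution with algebraic probabilities. There is a pair of DAGs whose marginals on $V$ are exactly the refinements of the powers $P^{\otimes\ell}$, $\ell\ge0$. Consequently, some probabilistic independence model is not the model of any finite distribution with rational probabilities.*

**Proof.** A real algebraic number is specified by a polynomial equation and rational bounds. So the relabellings of $P$ form an enumerable class, and Lemma 3.3 and Theorem 4.1 apply.

Now let $P$ make $V_1=V_2$ a bit that equals one with probability $\theta=\sqrt2-1$. For the resulting pair, $\mathcal I_{G_1,G_2}$ is probabilistic by the preceding proof, and it does not contain $(V_1,V_2|\varnothing)$. Any distribution with this model is Markov to both graphs, so its marginal refines $P^{\otimes\ell}$ for some $\ell\ge1$. It therefore has an event of probability $\theta^\ell$, which is irrational. □

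For one DAG, the latent domain sizes needed to produce a marginal are bounded in terms of the graph and the observed domains [2, 17]. For two DAGs this fails, even with two observed bits.

**Theorem 4.12** *For $j\ge3$, let $P_j$ make $V_1=V_2$ a bit that equals one with probability $1/j$. There is a fixed pair of DAGs for which it is undecidable whether $P_j\in\mathcal M_V(G_1,G_2)$. No computable function of $j$ bounds the latent domain sizes needed by those $P_j$ that are members.*

**Proof.** Let $S$ be a recursively enumerable, undecidable set of integers greater than two. Apply Theorem 4.1 to $\langle\mathcal S\rangle$, where $\mathcal S$ consists of the relabellings of the $P_j$ with $j\in S$.

A refinement of a product of two or more such distributions has at least four possible values per variable. A refinement of the empty product has independent variables. A binary refinement of a single $P_j$ is a relabelling. Hence $P_j$ is a member if and only if $j\in S$. A computable bound on the domain sizes would decide this by quantifier elimination. □

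## 5 Conclusions

With one DAG, latent variables give access to a restricted family of independence models. With two DAGs they give access to all independence models of finite distributions, and to exactly the admissible classes of distributions. By Lemma 3.3, further graphs add nothing, nor does any other formalism that imposes finitely many independence statements on finite observed and latent variables.

Two questions remain. Our construction relies on deterministic relations, and we do not know which classes arise when the joint distribution must be strictly positive. It also relies on finite domains, and we have no characterisation for latent variables with infinite domains.
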